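# Beyond Images and Moments: A Latent Space Scaling Law for Parton Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Energy Flow Network sees a jet only through $\ell$ energy-weighted sums, and the two standard choices for these sums are calorimeter images and radiation moments. We ask whether either choice describes a jet efficiently. Our figure of merit is the mean Energy Mover's Distance between a jet and its best reconstruction from the latent space. We work with a self-similar gluon cascade at fixed weak coupling, with strict angular ordering and without recoil or hadronization. In this model, the smallest error attainable with $\ell$ filters is of exact order $\ell^{-(1-\gamma)/\gamma}$, where $\gamma$ is the multiplicity anomalous dimension. Both standard representations fall short by a power of $\ell$. Filters supported on discs of bounded overlap have error at least of order $\ell^{-1/2}$, whatever their sizes and profiles. The full set of moments up to a given degree has the same limitation up to logarithms, even when the moments are known exactly.

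## 1 Introduction

Jets at the Large Hadron Collider are complicated patterns of energy, and most analyses begin by compressing them. Energy Flow Networks (EFNs) [1], which specialize the Deep Sets architecture [2] to infrared- and collinear-safe (IRC-safe) observables, do so linearly. Regard a jet as the probability measure $J$ that describes its energy flow in the rapidity-azimuth plane. An EFN with filters $\Phi=(\Phi_1,\dots,\Phi_\ell)$ retains only the latent vector

$$\langle\Phi\rangle=\int\Phi\,dJ\in\mathbb R^\ell. \tag{1.1}$$

Ref. [1] observed that localized filters give an image of the jet, while monomial filters give its radiation moments. The networks trained there chose an image, with pixels that shrink toward the jet axis, and this was attributed to the fractal structure of QCD radiation.

That observation suggests a question. How well can $\ell$ filters describe a fractal jet, and is a well-designed image, or a list of moments, close to the best description?

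To make this precise, let $\|J-J'\|$ be the Energy Mover's Distance (EMD) [3], which is the supremum of $\int f\,d(J-J')$ over 1-Lipschitz functions $f$. For a random jet, define

$$\operatorname{err}(\Phi)=\inf_F\ \mathbb E\,\big\|J-F(\langle\Phi\rangle)\big\|,\qquad \Delta_\ell=\inf_{\Phi}\operatorname{err}(\Phi). \tag{1.2}$$

Here $F$ is any Borel map from $\mathbb R^\ell$ to probability measures, and $\Phi$ ranges over locally bounded Borel maps into $\mathbb R^\ell$. This measures the quality of a general-purpose latent space: every observable $\mathcal O$ that is 1-Lipschitz in the EMD is approximated by the EFN $\mathcal O\circ F$ to within the reconstruction error.

We answer the question for the cascade defined in Sec. 2. It has one parton species, a fixed coupling, exact energy conservation, and strict angular ordering. It has no recoil and no hadronization. Its mean number of emissions with transverse momentum above $\delta$ grows like $\delta^{-\gamma}$, which defines the multiplicity anomalous dimension $\gamma$. We write

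$$\kappa=\frac{1-\gamma}{\gamma}.$$

We assume that the dimension $d$ of Eq. (2.4) is less than 2. This holds at weak coupling and implies $\kappa>1/2$. Throughout, $c$ and $C$ are positive constants that depend only on the cascade and may change from line to line.

**Latent Scaling Law.** *For the cascade of Sec. 2 with $d<2$, and every $\ell\ge1$,*

$$c\,\ell^{-\kappa}\le\Delta_\ell\le C\,\ell^{-\kappa}. \tag{1.3}$$

*The upper bound can be achieved with continuous $\Phi$ and $F$.*

Our main finding is that neither standard representation reaches this rate.

**Image Bound.** *For the same cascade, suppose that each $\Phi_i$ vanishes outside a disc $D_i$, and that no point lies in more than $q$ of these $\ell$ discs, where $1\le q\le\ell$. Then*

$$\operatorname{err}(\Phi)\ge c\,(q/\ell)^{1/2}\,q^{-\kappa}. \tag{1.4}$$

**Moment Bound.** *For the same cascade, let $\Phi$ consist of all $\ell=(n+1)(n+2)/2$ monomials of degree at most $n$, where $n\ge2$. Then*

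$$\frac{c}{n\,(\ln n)^{4\kappa}}\le\operatorname{err}(\Phi)\le\frac Cn. \tag{1.5}$$

A uniform grid has error $O(\ell^{-1/2})$. By Eq. (1.4), adjusting the sizes and profiles of its pixels gains only a constant factor as long as their overlap stays bounded. To attain the optimal rate, a fixed fraction of all the discs must share a common point. Table 1 summarizes the comparison.

| Representation | Error with $\ell$ filters | Filters needed for error $\varepsilon$ |
|---|---|---|
| Best image of bounded overlap | $\ell^{-1/2}$ | $\varepsilon^{-2}$ |
| Radiation moments (up to logarithms) | $\ell^{-1/2}$ | $\varepsilon^{-2}$ |
| Best filters | $\ell^{-(1-\gamma)/\gamma}$ | $\varepsilon^{-\gamma/(1-\gamma)}$ |

*Table 1: Orders of magnitude for the cascade of Sec. 2. For gluon splitting with $\alpha_s=0.118$ and ordering parameter $\rho$ near 1, the last row is roughly $\ell^{-1.6}$ and $\varepsilon^{-0.6}$.*

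Earlier theory for the latent dimension of set networks mostly concerns injectivity or universality at bounded multiplicity [4]. For jets, the dependence of performance on the latent dimension and on other resources has been studied empirically [1, 5, 6]. It has long been known that QCD cascades are multifractal [7] and that $\gamma$ governs their multiplicity [8]. The number $1/\kappa$ has the form of the quantization dimension of a self-similar measure [9].

The closest mathematical work is on sparse recovery in the EMD. Indyk and Price [10] showed that $O(k\log(N/k))$ linear measurements of an $N$-pixel image compete with its best $k$-point approximation. Ref. [11] gave other tradeoffs and worst-case lower bounds. Our upper bound in Eq. (1.3) adapts the pyramid transform used in Ref. [10], together with standard arguments from compressed sensing [12].

The new ingredients are the three lower bounds, which hold on average over the cascade and allow exact measurements and arbitrary decoders. Worst-case bounds, such as the familiar $1/n$ limit for moment matching [13], do not imply them. Indeed, enough exact moments determine any finite set of particles at unlimited resolution, so one might expect moments to suit a nearly sparse object like a jet. We show that soft radiation removes this advantage.

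In Sec. 2, we define the cascade and collect our tools. We prove the Latent Scaling Law in Sec. 3 and the Image and Moment Bounds in Sec. 4, and we conclude in Sec. 5. Two estimates for the branching process are proved in Apps. A and B.

## 2 A solvable framework for jets

### 2.1 Jets as self-similar cascades

Fix an ordering parameter $\rho\in(0,1)$ and a splitting function $P(z)$ on $(0,\frac12]$ such that $zP(z)$ extends to a strictly positive Lipschitz function on $[0,\frac12]$. The main example is gluon splitting,

$$P(z)=\frac{2\alpha_sC_A}{\pi}\left[\frac{1-z}{z}+\frac{z}{1-z}+z(1-z)\right]. \tag{2.1}$$

Identify the plane with $\mathbb C$. Each parton $u$ has a position $x_u$, an energy fraction $e_u$, and an emission angle $\theta_u$. For the initiating parton these are $0$, $1$, and $1$.

Each parton also carries an independent Poisson process $\Pi_u$ of points $(t,z,\varphi)$, with $t>0$ and intensity $dt\,P(z)\,dz\,d\varphi/2\pi$. Every point creates a child $v$ with

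$$\theta_v=\rho\,\theta_ue^{-t},\qquad x_v=x_u+\theta_ve^{i\varphi},\qquad e_v=e_u\,z\,R_u(t), \tag{2.2}$$

where $R_u(t)=\prod_{t'<t}(1-z')$ accounts for the energy lost to earlier emissions. The transverse momentum $k_v=e_v\theta_v$ is at most $k_u/2$.

The energies of the children of $u$ add up to $e_u$. The jet $J$ is the limit in EMD of the probability measures $\sum_{|u|=j}e_u\delta_{x_u}$, where $|u|$ is the generation of $u$.

Put $b=\rho/(1-\rho)$. The descendants of $u$ form a subjet $J_u$ of energy $e_u$, supported in the disc $D(x_u,b\theta_u)$, which we call the *cone* of $u$. After translation and rescaling, $J_u$ is a copy of $J$.

We use the branching property in the following form [14]. Let $U$ be a random set of partons, none descended from another, such that the event $u\in U$ is determined by the processes of the strict ancestors of $u$. The *exterior* of $U$ consists of the processes of all partons that are neither in $U$ nor descended from it. Given the exterior, the rescaled subjets of the members of $U$ are independent copies of the cascade.

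### 2.2 Counting emissions

Define $A(s)=\int z^sP(z)\,dz$ and $B(s)=\int[1-(1-z)^s]P(z)\,dz$. Since $\mathbb E R_u(t)^s=e^{-tB(s)}$, for $s>0$ and $r>-B(s)$ we have

$$\mathbb E\sum_{|v|=1}e_v^s\,\theta_v^r=\frac{\rho^rA(s)}{r+B(s)}. \tag{2.3}$$

Let $\zeta(s)$ be the value of $r$ for which this equals 1. The function $\zeta$ is smooth and strictly decreasing, with $\zeta(1)=0$. It is convex by Hölder's inequality. Define $\gamma\in(0,1)$ and $d$ by

$$\zeta(\gamma)=\gamma,\qquad d(s)=\zeta(s)-s\zeta'(s),\qquad d=d(\gamma). \tag{2.4}$$

Convexity gives $d(1)\le d$ and $d\ge\gamma/(1-\gamma)$. Hence $d<2$ implies $\kappa>1/2$.

For Eq. (2.1) with $\alpha_s\to0$, one finds the usual anomalous dimension $\gamma\sim\sqrt{2\alpha_sC_A/\pi}$, and $d\sim2\gamma$. For $\alpha_s=0.118$, $C_A=3$, and $\rho\to1$, the numerical values are $\gamma\approx0.38$, $\kappa\approx1.6$, and $d\approx1.0$.

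We need two weights on partons, $W_u=e_u^s\theta_u^{\zeta(s)}$ for $s=\gamma$ and $s=1$. Each comes with a *window* $U$ at scale $\delta$:

$$\begin{aligned}
s=\gamma:&\qquad W_u=k_u^\gamma,&&U=\{u:\ \delta/2<k_u\le\delta\},\\
s=1:&\qquad W_u=e_u,&&U=\{u:\ \rho\delta<\theta_u\le\delta\}.
\end{aligned}$$

By Eq. (2.3), weighting the first generation by $W$ defines a probability law $\hat{\mathbb P}$ for one step, consisting of an energy ratio, an angle ratio, and an azimuth. Iterating, $\mathbb E\sum_{|u|=j}W_u(\cdots)$ is an expectation over $j$ independent steps with this law. This is the many-to-one formula [14].

A line of descent meets a window at most once. The many-to-one formula and Blackwell's renewal theorem therefore give

$$c\le\mathbb E\sum_{u\in U}W_u\le1, \tag{2.5}$$

where the upper bound holds for all $\delta$ and the lower bound for small $\delta$. Summing over dyadic windows gives

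$$\mathbb E\,\#\{u:k_u>\delta\}\le C\delta^{-\gamma}\qquad(\delta>0), \tag{2.6}$$

and this order is exact as $\delta\to0$.

### 2.3 Isolating and resampling subjets

Our lower bounds construct two jets with the same latent vector. Suppose that $\langle\Phi\rangle$ is determined by some information $\mathcal G$, and that $J'$ is a conditionally independent copy of $J$ given $\mathcal G$. The triangle inequality gives

$$\operatorname{err}(\Phi)\ge\tfrac12\,\mathbb E\|J-J'\|. \tag{2.7}$$

Conversely, if $\mathcal G$ consists of the values of at most $m$ filters, then

$$\mathbb E\|J-J'\|\ge\Delta_m, \tag{2.8}$$

because $\mathbb E[J\mid\mathcal G]$ is an admissible reconstruction and the norm is convex.

Changes made in well-separated subjets add up. Let $\lambda_u$ be signed measures of total mass zero, each supported in the cone of $u$. If the doubled cones $D(x_u,2b\theta_u)$ are disjoint, then

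$$\Big\|\sum_u\lambda_u\Big\|=\sum_u\|\lambda_u\|. \tag{2.9}$$

To see this, take an optimal test function for $\lambda_u$ that vanishes at $x_u$, and clip it at $\pm(2b\theta_u-|x-x_u|)_+$. Clipping does not change it on the cone, and the sum of the clipped functions is 1-Lipschitz.

Subjets of the cascade do overlap. The role of the assumption $d<2$ is to ensure that enough of them are separated.

**Isolation Lemma.** *Assume $d<2$, let $s\in\{\gamma,1\}$, and let $\delta$ be sufficiently small. There is a subset $S$ of the window $U$, determined by the exterior of $U$, whose doubled cones are disjoint and which satisfies $\mathbb E\sum_{u\in S}W_u\ge c$.*

The proof is in App. A.

Finally, every subjet contains a parameter on which the jet depends linearly. Let $z_u$ be the energy fraction of the first point of $\Pi_u$ with $z\ge\frac14$. It has a Lipschitz density on $[\frac14,\frac12]$, and it is independent of all the other Poisson data of the subjet. Changing $z_u$ transfers energy between that emission and the later emissions of $u$, without moving any parton. Thus

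$$J_u=J_u^0+z_u\,\mu_u, \tag{2.10}$$

where neither $J_u^0$ nor $\mu_u$ involves $z_u$.

The signed measure $\mu_u$ has mass zero, has total variation at most $2e_u$, and is supported in the cone of $u$. Write its dipole moment as $\int x\,d\mu_u=k_u\omega_u$, so that $\|\mu_u\|\ge k_u|\omega_u|$. The vector $\omega_u$ depends only on the rescaled subjet and has a rotationally invariant law. It is almost surely nonzero, because the azimuth of the chosen emission is uniform and independent of everything else.

## 3 Establishing the scaling law

### 3.1 Hiding energy fractions from arbitrary filters

Take $S$ from the Isolation Lemma with $s=\gamma$, and keep those $u\in S$ with $|\omega_u|\ge c$. Their number $N$ satisfies $\mathbb EN\ge c\,\delta^{-\gamma}$.

Reveal the whole cascade except for the vector $z=(z_u)$ of these $N$ energy fractions. Conditionally, $z$ has a density bounded by $C^N$ on $[0,1]^N$. By Eq. (2.10), knowing $\langle\Phi\rangle$ is then equivalent to knowing $Tz$, where $T$ is an orthogonal projection of rank at most $\ell$.

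Suppose that $N\ge2\ell$, and let $\hat z$ be any Borel function of $Tz$. For $\eta<1$, consider the set of $z\in[0,1]^N$ with $|z-\hat z|\le\eta\sqrt N$. Its image under $T$ lies in a ball of radius $\sqrt N$. Its fibers lie in balls of radius $\eta\sqrt N$ and dimension at least $N/2$.

In any dimension $j$, a ball of radius $\sqrt N$ has volume $(\pi N)^{j/2}/\Gamma(\frac j2+1)\le e^{\pi N}$. The set therefore has probability at most $(Ce^{2\pi}\sqrt\eta)^N$, which is at most $\frac12$ for a small constant $\eta$.

This bound also applies to randomized guesses, and in particular to a conditionally independent copy $z'$ of $z$ given $Tz$. Since $\sum_u|z_u-z_u'|\ge|z-z'|^2$, the conditional mean of $\sum_u|z_u-z'_u|$ is at least $cN$.

Equations (2.7) and (2.9) now give

$$\operatorname{err}(\Phi)\ge c\,\delta\ \mathbb E\big[N\,\mathbf 1_{N\ge2\ell}\big]\ge c\,\delta\,\big(\mathbb EN-2\ell\big). \tag{3.1}$$

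Taking $\delta$ to be a small constant times $\ell^{-1/\gamma}$ proves the lower bound in Eq. (1.3). $\square$

### 3.2 Attaining the bound with random filters

Enclose $D(0,b)$ in the interior of a square, and subdivide that square dyadically. For a dyadic square $Q$ of side $h_Q$, set $a_Q=h_QJ(Q)$. This is the pyramid transform [10]. Telescoping a Lipschitz function along the centers of nested squares shows that two probability measures on the square obey

$$\|J-J'\|\le\|a-a'\|_1. \tag{3.2}$$

**Sparsity of the transform.** Let $\Psi(y)=\min(y,y^{\gamma/2})$. This function is increasing and subadditive, and $\Psi(\lambda y)\le\lambda^{\gamma/2}\Psi(y)$ for $\lambda\le1$. Put

$$Z(\varepsilon)=\sum_Q\Psi(a_Q/\varepsilon).$$

Fix a side length $h<1$. For each parton $u$ with $\theta_u>h$, group together the subjets of its children with angle at most $h$. These groups add up to $J$. Each has energy at most $e_u$ and meets at most $C$ squares of side $h$. Those squares therefore contribute at most $C\sum_{\theta_u>h}\Psi(he_u/\varepsilon)$ to $Z(\varepsilon)$.

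The finitely many squares with $h\ge1$ contribute at most $C\Psi(1/\varepsilon)$. Summing the geometric series in $h$ gives $Z(\varepsilon)\le C\sum_u\Psi(k_u/\varepsilon)$. By App. B, for every integer $p\ge1$,

$$\mathbb E\,Z(\varepsilon)^p\le C_p\,\varepsilon^{-\gamma p}. \tag{3.3}$$

Let $\varepsilon_*$ be the smallest $\varepsilon\in\{1,\frac12,\dots,2^{-\ell}\}$ with $Z(\varepsilon)\le c_0\ell$, where $c_0$ is a small constant. Set $\varepsilon_*=1$ if there is none. For $\varepsilon$ in this list, Eq. (3.3) gives $\mathbb P(\varepsilon_*>\varepsilon)\le C_p(\varepsilon^\gamma\ell)^{-p}$. Choosing $p>1/\gamma$ and summing yields

$$\mathbb E\,\varepsilon_*\le C\ell^{-1/\gamma}. \tag{3.4}$$

**A codebook.** A codeword is a vector $(\varepsilon m_Q)$, where $\varepsilon$ is in the list above and the $m_Q$ are nonnegative integers. We require that the support of $m$ be a rooted subtree of the dyadic tree, possibly empty, and that

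$$\sum_{m_Q\ge1}(1+\ln m_Q)\le\ell/20.$$

There are at most $16^j$ rooted subtrees with $j$ nodes. The number of codewords is thus at most

$$(\ell+1)\,e^{\ell/5}\sum_{j\ge0}\Big(16\sum_{m\ge1}e^{-4(1+\ln m)}\Big)^j\le2(\ell+1)\,e^{\ell/5}.$$

Suppose that $Z(\varepsilon_*)\le c_0\ell$. Since $a_Q$ decreases down the tree, $\tilde a=\varepsilon_*\lfloor a/\varepsilon_*\rfloor$ is a codeword when $c_0$ is small. Since $\min(y,1)\le\Psi(y)$, it satisfies

$$\|a-\tilde a\|_1\le\varepsilon_*\ell,\qquad\|a-\tilde a\|_2\le\varepsilon_*\sqrt\ell .$$

**The filters.** With independent standard Gaussians $\xi_{iQ}$, define

$$\Phi_i(x)=\sum_Q\xi_{iQ}\,h_Q\,\mathbf 1_Q(x). \tag{3.5}$$

The series almost surely converges uniformly, and $\langle\Phi\rangle=\xi a$. Let $\hat a$ be the codeword that minimizes $|\xi a-\xi\hat a|$.

For a fixed nonzero vector $v$, the ratio $|\xi v|^2/\|v\|_2^2$ is chi-squared with $\ell$ degrees of freedom. It lies in $[\ell/4,4\ell]$ except with probability at most $2e^{-0.3\ell}$. A union bound over the codewords gives $\|a-\hat a\|_2\le4\|a-\tilde a\|_2$, except with probability $C\ell e^{-\ell/10}$.

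The vector $\tilde a-\hat a$ has at most $\ell$ nonzero entries, so Cauchy-Schwarz gives $\|a-\hat a\|_1\le6\varepsilon_*\ell$. Let $F$ output a probability measure whose transform is closest to $\hat a$ in the $1$-norm, up to a tolerance $2^{-\ell}$. By Eq. (3.2), its error is at most $C\varepsilon_*\ell$. If instead $Z(\varepsilon_*)>c_0\ell$, then $\varepsilon_*=1$ and the same bound is trivial.

By Eq. (3.4), the error averaged over $J$ and $\xi$ is at most $C\ell^{1-1/\gamma}$. Some fixed choice of $\xi$ therefore achieves the upper bound in Eq. (1.3).

To make the network continuous, note that $F$ takes finitely many values. Approximate the indicators of its decision regions, in $L^1$ of the latent distribution, by a continuous partition of unity, and output the corresponding mixture. Then approximate $\Phi$ by continuous filters in $L^1(\mathbb EJ)$. Both steps change the mean error by an arbitrarily small amount. $\square$

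## 4 Bounding image and moment representations

### 4.1 Localized filters

An image can devote small pixels to the collinear singularity at the jet axis. Every emission, however, creates a new singularity at a random position, and a fixed image cannot follow these. We now turn this observation into a proof of Eq. (1.4).

First, the mean measure $\mathbb EJ$ is absolutely continuous. By rotational invariance, a point $x'$ of a rescaled first-generation subjet may be taken to land at

$$x=\rho\,e^{-t}e^{i\varphi}(1+x'). \tag{4.1}$$

For $x'\ne-1$, this map sends $dt\,d\varphi$ to a restriction of $d^2x/|x|^2$. The point $x'=-1$ carries no mean mass, again by rotational invariance.

Set $\delta=c_1\sqrt{q/\ell}$ with $c_1$ small, and let $N(x)$ be the number of discs $D_i$ that meet $D(x,2b\delta)$. Any such disc of radius larger than $\delta$ contains a disc of radius $\delta$ inside $D(x,(2b+2)\delta)$. Comparing areas, there are at most $(2b+2)^2q$ of these. The smaller discs contribute at most $C\ell\delta^2\le Cq$ to $\int N(x)\,d^2x$.

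It follows that, for a large integer $K$, the set $\{N>Kq\}$ has area at most $C/K$. By absolute continuity, its mean energy tends to zero as $K\to\infty$, uniformly in $\ell$, $q$, and $\Phi$.

Take $S$ from the Isolation Lemma with $s=1$. If the cone of $u\in S$ meets more than $Kq$ discs, it lies entirely in $\{N>Kq\}$. Discard these partons. For a large enough constant $K$, the remaining set $S'$ still satisfies $\mathbb E\sum_{u\in S'}e_u\ge c$.

Reveal the cascade outside the subjets of $S'$. Also reveal $\int\Phi\,dJ_u$ separately for each $u\in S'$. This information determines $\langle\Phi\rangle$. Each subjet in $S'$ is an independent rescaled cascade seen through at most $Kq$ filters, so Eqs. (2.7)–(2.9) and (1.3) give

$$\operatorname{err}(\Phi)\ge\frac12\,\Delta_{Kq}\ \mathbb E\sum_{u\in S'}e_u\theta_u\ge c\,\delta\,q^{-\kappa}. \tag{4.2}$$

This is Eq. (1.4). $\square$

### 4.2 Radiation moments

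The upper bound in Eq. (1.5) is standard. By Jackson's theorem, every 1-Lipschitz function on $D(0,b)$ is within $C/n$ of a polynomial of degree $n$. The conditional mean of $J$ given its moments has those same moments, so it is within $C/n$ of $J$.

For the lower bound, we may assume that $n$ is large. We first change the jet at angular scale $1/n$ in a way that barely affects its moments. We then cancel the remaining effect exactly by a very small change in the soft radiation.

Fix a closed disc $\Omega$ inside the annulus $\rho/4<|x|<\rho/2$, and let $\Omega'$ be the concentric disc of half the radius. For a polynomial $p$ of degree at most $n$, write $|p|_\Omega=\sup_\Omega|\nabla p|$. Call a first-generation parton *hard* if it has $z\ge\frac14$, and *soft* otherwise.

**A nearly invisible change.** With probability at least $c$, some hard parton has a child $w$ whose cone lies in $\Omega'$ and which has $e_w,\theta_w\ge c$. Choose one such $w$ without looking at its subjet.

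Put $\delta=1/(2bn)$, and apply the Isolation Lemma with $s=1$ inside $J_w$. This gives a set $S$ of partons with angles in $(\rho\delta,\delta]$, with cones in $\Omega'$, with disjoint doubled cones, and with $\mathbb E\sum_{u\in S}e_u\ge c$. We take $S$ to be empty if $w$ does not exist.

Resample each subjet in $S$, conditionally on its own moments up to degree $j=\lceil C_1\ln^2n\rceil$. The constant $C_1$ is chosen below. The new jet $J+\lambda$ has the same law as $J$. By Eqs. (2.8), (2.9), and (1.3),

$$\|\lambda\|\le\frac1n,\qquad\mathbb E\|\lambda\|\ge c\,\delta\,\Delta_{(j+1)^2}\ge\frac{c}{n(\ln n)^{4\kappa}}. \tag{4.3}$$

Suppose that $|p|_\Omega\le1$, and restrict $p-p(x_u)$ to any line through $x_u$, where $u\in S$. The restriction is bounded by $C$ on a segment of fixed length centered at $x_u$. Bernstein's inequality states that a polynomial of degree $n$ bounded by 1 on $[-1,1]$ is bounded by $R^n$ inside the ellipse with foci $\pm1$ and semi-axis sum $R$. Taking $R=1+C/n$, the restriction is bounded by $C$ on the complex disc of radius $1/n$.

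The cone of $u$ has radius at most $1/(2n)$. By Cauchy's estimates, $p$ differs there from its Taylor polynomial of degree $j$ by at most $C2^{-j}$. The resampling preserves the integral of that Taylor polynomial, so

$$\Big|\int p\,d\lambda\Big|\le C\,2^{-j}\,|p|_\Omega. \tag{4.4}$$

**Soft radiation fills $\Omega$.** Say that a parton $u$ is *aimed* at a point $y$ if $\rho\theta_u/4\le|y-x_u|\le\rho\theta_u/2$. The initiating parton is aimed at every point of $\Omega$.

If $u$ is aimed at $y$, then a child at position $x$ is also aimed at $y$ exactly when

$$\frac\rho4\le\frac{|y-x|}{|x-x_u|}\le\frac\rho2 .$$

This region lies in the range $0<t\le\ln6$, and its $dt\,d\varphi$ measure is a positive constant.

The number of children in this region with $n^{-K}\le z<\frac14$ is therefore Poisson with mean at least $cK\ln n$. Also $\mathbb P(R_u(\ln6)<n^{-K})\le Cn^{-K}$, since $R_u(\ln 6)^{-1}$ has finite mean. For a large constant $K$, with probability at least $1-n^{-8}$, the parton $u$ has such a child, and the first one has transverse momentum at least $n^{-3K}k_u$.

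Call *targets* the points of the grid $n^{-3}\mathbb Z^2$ that lie in $\Omega$ at distance at least $n^{-3}$ from its boundary. For each target, start from the initiating parton and repeat the step above until the angle first drops to $n^{-4}$ or less. There are $O(n^6)$ targets, and each chain has $O(\ln n)$ steps. Except with probability $O(n^{-2}\ln n)$, each target $y$ thus receives its own parton $v$ with

$$|x_v-y|\le\theta_v\le n^{-4},\qquad k_v\ge e^{-C\ln^2n}. \tag{4.5}$$

Let $V$ be the set of endpoints of the completed chains. The branching property applies to $V$. Its members descend from soft partons, so their subjets are untouched by the resampling above.

**Soft radiation can adjust every moment.** Call $v\in V$ horizontal if $|\omega_v|\ge c$ and $\omega_v$ lies within $10^\circ$ of the horizontal axis. Define vertical partons in the same way. Each type occurs with probability at least $c$, independently for different $v$.

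For any fixed $\eta>0$, the disc of radius $\eta n^{-2}/2$ about a target contains at least of order $n^2$ targets. A union bound now shows that the following event $G$ has probability at least $1-1/n$: Eq. (4.5) holds for all targets, and every point of $\Omega$ is within $\eta n^{-2}$ of members of $V$ of both types.

Assume $G$, and let $|p|_\Omega=1$. The Markov inequality on a disc [15] states that $\sup_\Omega|\nabla f|\le Cn^2\sup_\Omega|f|$ for polynomials $f$ of degree at most $n$. Hence the second derivatives of $p$ are bounded by $Cn^2$ on $\Omega$, and

$$\int p\,d\mu_v=k_v\big(\omega_v\cdot\nabla p(x_v)+O(n^{-2})\big).$$

Choose $\eta$ small enough that $\nabla p$ varies by at most $\frac1{10}$ over a distance $\eta n^{-2}$. Near a point where $|\nabla p|=1$, one of the two types then has $|\omega_v\cdot\nabla p(x_v)|\ge c$. We conclude that, for every $p$,

$$\max_{v\in V}\Big|\int p\,d\mu_v\Big|\ge e^{-C\ln^2n}\,|p|_\Omega. \tag{4.6}$$

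Choose $C_1$ so large that Eqs. (4.4) and (4.6) give $|\int p\,d\lambda|\le n^{-2}\max_v|\int p\,d\mu_v|$. By the Hahn-Banach theorem, there are numbers $\beta_v$ such that

$$\sum_{v\in V}|\beta_v|\le n^{-2},\qquad \int p\,d\lambda=\sum_{v\in V}\beta_v\int p\,d\mu_v\quad\text{for all }p. \tag{4.7}$$

**Two jets with equal moments.** Condition on everything except $z=(z_v)_{v\in V}$, and write the jet as $J(z)$. This fixes $G$, $\lambda$, and $\beta$.

The $z_v$ are independent, with densities of bounded variation. On $G$, the laws of $z$ and $z+\beta$ therefore differ by $O(n^{-2})$ in total variation. We can thus couple $z$ with a copy $\tilde z$ so that $\tilde z=z+\beta$ with probability at least $\frac12$. Off $G$, take $\tilde z=z$.

Both $J(z)+\lambda$ and $J(\tilde z)$ have the law of $J$. When $G$ holds and $\tilde z=z+\beta$, their moments agree exactly by Eq. (4.7), and their distance is at least $\|\lambda\|-Cn^{-2}$. The triangle inequality and Eq. (4.3) give

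$$\operatorname{err}(\Phi)\ge\frac14\Big(\mathbb E\big[\|\lambda\|\mathbf 1_G\big]-Cn^{-2}\Big)\ge\frac{c}{n(\ln n)^{4\kappa}}.\qquad\square$$

## 5 Conclusions

We determined how accurately an EFN latent space can describe a self-similar parton cascade with $d<2$. Resolving the jet down to transverse momentum $\delta$ leaves an EMD error of order $\delta^{1-\gamma}$. Reaching that error requires of order $\delta^{-\gamma}$ filters, which is the mean number of emissions above that scale.

Images and moments both need a larger power, for different reasons. Images are limited by the random positions of the secondary collinear singularities. Moments are limited by soft radiation, which conceals the small signals that would otherwise let them resolve nearby partons. The filters of Eq. (3.5), which avoid both problems, extend over the whole jet and have structure at every angular scale.

These results concern latent spaces that must serve all Lipschitz observables at once. They do not show that the pixelization learned in Ref. [1] is suboptimal for quark/gluon discrimination, which is a single task. The model is also idealized. Real jets have finitely many hadrons, so a power law of this kind could hold only over a limited range of $\ell$.

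Several extensions remain open. We have not treated quark flavors, a running coupling, or recoil, and recoil would spoil the exact linearity in Eq. (2.10). Equation (1.4) is sharp for bounded $q$ and for $q=\ell$, but we have not proved sharpness in between. Our decoder is an exhaustive search, and we have not shown that training finds filters of comparable quality. Comparing EFN autoencoders with localized, polynomial, and multiscale random filters on simulated jets would show how much of the predicted gap survives in practice.

## A Proof of the Isolation Lemma

The proof is a two-point estimate along a typical line of descent. Using random displacements to control overlaps is a standard device in fractal geometry [16].

For a parton $u$, define the following sum over its strict ancestors $w$:

$$H_u=\sum_{w}\frac{W_w}{W_u}\,\min\Big(1,\frac{\theta_u^2}{|x_u-x_w|^2}\Big).$$

**Typical partons have bounded $H_u$.** Apply the many-to-one formula, numbering the independent steps backward from $u$. Let step $i$ have weight ratio $W_{(i)}$, angle ratio $\theta_{(i)}$, and azimuth $\varphi_i$. Then $H_u$ is a partial sum of

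$$H_\infty=\sum_{j\ge1}\frac{\min(1,|Y_j|^{-2})}{W_{(1)}\cdots W_{(j)}},\qquad Y_j=\sum_{m=1}^j\frac{e^{i\varphi_m}}{\theta_{(1)}\cdots\theta_{(m-1)}}.$$

The azimuth $\varphi_j$ is uniform and independent of the other variables. The event $|Y_j|\le j^{-2}/(\theta_{(1)}\cdots\theta_{(j-1)})$ therefore has probability $O(j^{-2})$, and it occurs only finitely often.

Differentiating the equation that defines $\zeta$ gives

$$\hat{\mathbb E}[-\ln W_{(1)}]=d(s)\,\hat{\mathbb E}[-\ln\theta_{(1)}].$$

Since $d(s)\le d<2$, the law of large numbers shows that the terms of $H_\infty$ decay exponentially. Thus $H_\infty<\infty$ almost surely.

The window condition depends only on the product of the steps, so it is unaffected by reversing them. For a given infinite sequence of steps, it holds for at most one generation. Hence

$$\mathbb E\sum_{u\in U}W_u\mathbf 1_{H_u>K}\le\hat{\mathbb P}(H_\infty>K).$$

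By Eq. (2.5), we can fix $K$ so that, for all small $\delta$,

$$\mathbb E\sum_{u\in U}W_u\mathbf 1_{H_u\le K}\ge c. \tag{A.1}$$

**These partons have little weight nearby.** Let $M=\sum_{v\in U}W_v\delta_{x_v}$ and $D_u^*=D(x_u,10b\theta_u)$. We claim that

$$\mathbb E\sum_{u\in U}\mathbf 1_{H_u\le K}\,M(D_u^*)\le C. \tag{A.2}$$

The terms with $v=u$ contribute at most 1. For $v\ne u$, let $w$ be the last common ancestor. The two lines of descent leave $w$ through different points of $\Pi_w$.

We apply the Mecke equation [17] to the point leading to $v$. It replaces the sum over that point by an integral, against the intensity, over a newly inserted point $(t,z,\varphi)$ with an independent subjet.

The insertion moves no existing parton. It multiplies $e_u$ by a factor in $[\frac12,1]$, and it cannot decrease $H_u$. So before the insertion, $u$ already had $H_u\le K$ and belonged to a window $U'$. Here $U'=\{\delta/2<k_u\le2\delta\}$ if $s=\gamma$, and $U'=U$ if $s=1$. In both cases $\mathbb E\sum_{u\in U'}W_u\le2$.

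We now show that each ancestor $w$ contributes at most

$$C\,W_w\min\Big(1,\frac{\theta_u^2}{|x_u-x_w|^2}\Big). \tag{A.3}$$

*Distant ancestors.* Suppose that $|x_u-x_w|\ge C_2\theta_u$, with $C_2$ a large constant. As in Eq. (4.1), a point $x'$ of the rescaled inserted subjet lands at $x_w+\rho\theta_we^{-t}e^{i\varphi}(1+x')$. For fixed $x'$, the set of $(t,\varphi)$ that place it within $(10b+b/\rho)\theta_u$ of $x_u$ has measure at most $C\theta_u^2/|x_u-x_w|^2$.

- If $s=\gamma$, only partons whose rescaled transverse momentum exceeds $\delta/(2k_wz)$ can lie in $U$. Each contributes weight at most $\delta^\gamma$. By Eq. (2.6), their mean number is at most $C(k_wz/\delta)^\gamma$.
- If $s=1$, the $M$-mass that the inserted subjet places in $D_u^*$ is at most its energy within $b\delta$ of $D_u^*$. We have $b\delta<b\theta_u/\rho$, and the total energy of the subjet is at most $e_wz$.

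In either case, integrating over $z$ gives the finite factor $A(s)$, and Eq. (A.3) follows.

*Nearby ancestors.* Suppose that $|x_u-x_w|<C_2\theta_u$. If $s=\gamma$, Eq. (2.6) bounds the mean total $M$-mass of the inserted subjet by $CW_wz^\gamma e^{-\gamma t}$, which integrates to $CW_w$. If $s=1$, we do not need the insertion, since the descendants of $w$ in $U$ have total weight at most $e_w=W_w$.

Summing Eq. (A.3) over the ancestors gives $CW_uH_u\le CKW_u$. Summing over $u\in U'$ proves Eq. (A.2).

**Selecting disjoint cones.** Call $u\in U$ *uncrowded* if $M(D_u^*)\le K'W_u$. By Eq. (A.2), the crowded partons with $H_u\le K$ have mean total weight at most $C/K'$. For a large constant $K'$, Eq. (A.1) shows that the uncrowded partons have mean total weight at least $c$.

The greedy construction in the Vitali covering lemma gives a subset $S$ of the uncrowded partons with disjoint doubled cones, such that the discs $D_u^*$ with $u\in S$ contain the positions of all uncrowded partons. Therefore

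$$\sum_{u\text{ uncrowded}}W_u\le\sum_{u\in S}M(D_u^*)\le K'\sum_{u\in S}W_u .$$

The selection uses only the positions, angles, and weights of the members of $U$, which are determined by its exterior. $\square$

## B Fluctuations of the emission count

Let $X(y)=\sum_u\Psi(yk_u)$. To prove Eq. (3.3), we show that

$$\|X(y)\|_{L^p}\le C_p\,y^\gamma\qquad\text{for all }y>0\text{ and all integers }p\ge1. \tag{B.1}$$

We follow the usual moment induction for weighted branching processes [18]. For $p=1$, split the partons into dyadic windows and use Eq. (2.5):

$$\mathbb EX(y)\le\sum_{i\in\mathbb Z}\Psi(2^i)\,(y\,2^{1-i})^\gamma\le Cy^\gamma .$$

For $p\ge2$ and independent nonnegative variables $X_v$, expanding the power gives

$$\mathbb E\Big(\sum_vX_v\Big)^p\le\sum_v\mathbb EX_v^p+\Big(\sum_v\|X_v\|_{L^{p-1}}\Big)^p .$$

Apply this, conditionally on the first generation, to the recursion

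$$X(y)=\Psi(y)+\sum_{|v|=1}X_v(yk_v).$$

Since $k_v\le\frac12$, we have $\mathbb E\sum_{|v|=1}k_v^{\gamma p}\le2^{-\gamma(p-1)}$. Moreover, $\sum_{|v|=1}k_v^\gamma$ has finite moments of all orders, because it is bounded by the Poisson sum $\sum z^\gamma e^{-\gamma t}$, whose cumulants are all finite.

Let $L_j$ be the best constant in Eq. (B.1) when $X$ is truncated at generation $j$. Using $\Psi(y)\le y^\gamma$ and the result for $p-1$, we obtain $L_0\le1$ and

$$L_{j+1}\le2^{-\gamma(p-1)/p}L_j+C_p.$$

The sequence $L_j$ is therefore bounded, and monotone convergence gives Eq. (B.1). $\square$
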